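\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathcal R}

\begin{document}
\title{Sharp bounds on the truncation size for square roots of quasi-Toeplitz $M$-matrices with finite correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=I-P$ be a semi-infinite quasi-Toeplitz $M$-matrix with $P\geq0$, $\|P\|_\infty=1-\delta<1$ and a correction of finite size. Chen, Kim and Meng approximate the correction part of $A^{1/2}$ by solving a $k\times k$ matrix equation, and choose $k$ by an empirical rule. We determine the worst-case error of this method, applied with the exact symbol of $A^{1/2}$, for $k=\lceil\kappa N\rceil$. Here $N$ bounds both the size of the correction of $A$ and the bandwidth of that symbol at tolerance $\epsilon$. For $\kappa>2$ and $\delta$ at least a constant times $\epsilon^2$, the equation is solvable and the error is $O(\epsilon)$, with constants depending only on $\kappa$. For smaller $\delta$ there may be no real solution. Thus the empirical factor $3$ can be replaced by any number greater than $2$. It cannot be replaced by $2$, for which we construct matrices with error at least $\epsilon^{2/3}/80$. For every $\kappa>1$ we find the exact exponent of $\epsilon$, under a corresponding lower bound on $\delta$. It is a step function of $\kappa$ with values $1,\frac23,\frac12,\frac25,\frac13,\ldots$.
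\end{abstract}

\section{Introduction}
A quasi-Toeplitz matrix has the form $T(a)+E$. The Toeplitz part has entries $(T(a))_{ij}=a_{j-i}$, $i,j\geq1$, where the symbol $a(z)=\sum_{j\in\mathbb Z}a_jz^j$ has absolutely summable coefficients. The correction part $E$ has absolute row sums that tend to zero. These matrices describe random walks in the quarter plane \cite{BMM}, and they are stored by keeping finitely many coefficients of $a$ and a finite block of $E$ \cite{BMR}.

We consider $M$-matrices $A=I-P$ such that
\begin{equation}\label{H1}
P=T(a)+E_P\geq0,\qquad \|P\|_\infty=1-\delta<1 .
\end{equation}
Meng \cite{Meng} proved that there is a unique quasi-Toeplitz matrix $B=T(b)+E_B\geq0$ with $\|B\|_\infty<1$ and $(I-B)^2=A$. Chen, Kim and Meng \cite{CKM} compute $b=1-\sqrt{1-a}$ first, and then reduce the computation of $E_B$ to a finite problem. Partition all matrices after row and column $k$, and write $T_{ij}$ for the blocks of $T(b)$. They solve
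\begin{equation}\label{finite}
(I-T_{11}-G)^2=I-Q,\qquad Q=P_{11}+T_{12}T_{21},
\end{equation}
with $I-T_{11}-G$ an $M$-matrix, and approximate $E_B$ by the extension $E_G$ of $G$ by zeros.

Let $E_B^{(k)}$ be the extension by zeros of the leading $k\times k$ block of $E_B$. Under the extra assumption $\|Q\|_\infty<1$, it is shown in \cite[Section 4]{CKM} that $\|E_G-E_B\|_\infty$ is at most $\|E_B-E_B^{(k)}\|_\infty$ times a factor that is $O(\delta^{-1/2})$. This does not tell how to choose $k$, since $E_B$ is unknown. The experiments in \cite{CKM} use $k=3\max\{p,q,n_1,n_2\}$, where $p,q$ are the bandwidths of the computed symbol and $n_1\times n_2$ is the size of the nonzero part of $W=2T(b)-P-T(b)^2$. We ask whether such a rule can be proved, and how far the factor $3$ can be lowered.

The symbol $b$ is never a nonconstant Laurent polynomial (see \eqref{supermult}), so its bandwidth has to refer to a tolerance. We assume that, for some $m,n\geq1$ and $0<\epsilon\leq\frac12$,
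\begin{equation}\label{H2}
\sum_{|j|>m}b_j\leq\epsilon,\qquad E_P\text{ is zero outside its leading $n\times n$ block},
\end{equation}
and we set $N=\max\{m,n\}$. Since $W+E_P$ is a product of two Hankel matrices formed from the $b_j$, the rule of \cite{CKM} corresponds to $k=3N$. As in the error bound of \cite{CKM}, equation \eqref{finite} is formed with the exact symbol $b$.

We show that for $k=\lceil\kappa N\rceil$, $\kappa>1$, the worst-case error is governed by the exponent
\begin{equation}\label{alpha}
\alpha(\kappa)=\begin{cases}\dfrac1{\ell+1}&\text{if }\ \ell<\dfrac1{\kappa-1}<\ell+1,\\[3mm]
\dfrac2{2\ell+1}&\text{if }\ \dfrac1{\kappa-1}=\ell,\end{cases}
\qquad \ell=\Big\lfloor\frac1{\kappa-1}\Big\rfloor ,
\end{equation}
whose first values are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
\kappa&(2,\infty)&2&(\frac32,2)&\frac32&(\frac43,\frac32)\\ \hline
\alpha(\kappa)&1&2/3&1/2&2/5&1/3
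\end{array}
\]
More precisely, if $\sqrt\delta\geq C_\kappa\epsilon^{\alpha(\kappa)}$, then \eqref{finite} is solvable and $\|E_G-E_B\|_\infty\leq C_\kappa\epsilon^{\alpha(\kappa)}$. In the second case of \eqref{alpha}, both inequalities carry an additional factor $\log^{3/2}(1/\epsilon)$ (Theorem \ref{upper}). The constant depends only on $\kappa$, and $\|Q\|_\infty<1$ is not assumed. Conversely, for all small $\epsilon$ there are matrices that satisfy these hypotheses and have error at least $\epsilon^{\alpha(\kappa)}/80$ (Theorem \ref{lower}). The same examples show that the factor $\delta^{-1/2}$ in the bound of \cite{CKM} is attained. For $\kappa>2$ the condition on $\delta$ is of optimal order (Theorem \ref{nosol}), but it can be avoided by a small scaling of $P$ (Corollary \ref{scaling}).

The closest earlier result is the bound of \cite{CKM} quoted above. Finite and semi-infinite quasi-Toeplitz matrices are compared in \cite{BIM} in the context of geometric means, and quantitative finite section estimates for linear systems are given in \cite{GRS}. Decay bounds for square roots and related functions of banded or sparse Hermitian matrices can be found in \cite{BS,Sch}. The recent papers \cite{BIMM1,BIMM2} treat the componentwise accurate computation of square roots of finite $M$-matrices. To our knowledge, no error bound for \eqref{finite} in terms of the data \eqref{H2} was known.

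Our proofs interpret $B$ as a subordinated Markov chain in the sense of \cite{BSC}. They use three classical ideas: cyclic permutation of the steps of a random walk, as in the identities of Kac and Spitzer \cite{Kac,Spi}; Lindley's time reversal \cite{Lin}; and the conditioning on large jumps that underlies the Kolmogorov--Rogozin inequality \cite{Rog}. The versions we need are proved below.

The rest of this introduction fixes the notation. Section 2 contains the estimates that involve only the symbol, and Section 3 applies them to the correction part. Section 4 proves the upper bound for equation \eqref{finite}. Section 5 constructs the examples that give the lower bounds.

\subsection{Preliminary concepts}
All matrix and vector norms are infinity norms, inequalities are entrywise, and $\one$ is a vector of ones. The letter $C$ denotes an absolute constant that may change from line to line; a subscript shows dependence on a parameter. By \eqref{H1}, $a_j\geq0$ and $a(1)\leq1-\delta$. We set
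\[
\eta=1-a(1),\qquad \sigma=\sqrt\eta,\qquad \mu=\sqrt\delta\leq\sigma .
\]
Write $1-\sqrt{1-z}=\sum_{t\geq1}c_tz^t$ and $d_t=\sum_{u\geq t}c_u$. Both sequences are positive and decreasing, $d_1=1$, and
\begin{equation}\label{coef}
d_t=2tc_t,\qquad \frac1{2\sqrt t}\leq d_t\leq\frac1{\sqrt t},\qquad \sum_{u\geq0}d_{u+1}z^u=\frac1{\sqrt{1-z}} .
\end{equation}
Taking a divided difference gives
\begin{equation}\label{divided}
\sum_{r,u\geq0}c_{r+u+1}\,y^rz^u=\frac1{\sqrt{1-y}+\sqrt{1-z}} .
\end{equation}
We have $B=\sum_tc_tP^t$ and $b=\sum_tc_ta^t$, so that $\|B\|\leq1-\mu$ and $b(1)=1-\sigma$.

Let $L(f)=(f_{j-i})_{i,j\in\mathbb Z}$ be the bi-infinite Toeplitz matrix of a symbol $f$, and let $\R=I-L(b)$. Block $1$ always consists of the indices $\leq k$, and block $2$ of the indices $>k$. Vectors are extended by zeros where necessary. If $M\geq0$, $\|M\|<1$, and $w\geq0$ is supported in block $1$, then
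\begin{equation}\label{block}
(I-M)^{-1}M_{21}(I-M_{11})^{-1}w\leq(I-M)^{-1}w .
\end{equation}
Indeed, multiplying by $I-M$ shows that the right side minus the left side is $(I-M_{11})^{-1}w\geq0$.

Let $\xi_1,\xi_2,\ldots$ be independent \emph{steps}, equal to $j$ with probability $a_j$ and to $-\infty$ with probability $\eta$. Put $S_t=\xi_1+\dots+\xi_t$. A \emph{segment} is a set of consecutive steps. For real $y>0$ let $\zeta_y=\min\{t:S_t\geq y\}$, and define, with $d_\infty=0$,
\begin{gather*}
\tau(y)=\sum_{j\geq y}b_j=\sum_tc_t\PP(S_t\geq y),\\
g(y)=\EE\,d_{\zeta_y}=\sum_tc_t\PP(\zeta_y\leq t),\qquad h(y)=\PP(\zeta_y<\infty).
\end{gather*}
These functions are nonincreasing. We write $\tau^-,g^-,h^-$ for the same functions formed from $a(1/z)$, and $\bar\tau=\max\{\tau,\tau^-\}$, with $\bar g$ and $\bar h$ defined likewise. Thus $\bar\tau(y)\leq\epsilon$ for $y>m$. The strong Markov property and the coefficientwise inequality $b^2=2b-a\leq2b$ give, for integers $i\geq1$,
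\begin{equation}\label{supermult}
h(y)^i\leq h(iy),\qquad \tau(y)^i\leq2^{i-1}\tau(iy).
\end{equation}

\section{Estimating the Toeplitz part}
The results of this section hold for every symbol $a$ with nonnegative coefficients and $a(1)<1$, hence also for $a(1/z)$.

\subsection{Passage times}
We first bound $g$ and $h$ by the tail of $b$ at a slightly lower level.

\begin{lemma}\label{cycle}
{\rm(i)} If $0<y'<y$, then $g(y)\leq\dfrac{2y}{y-y'}\,\tau(y')$.

{\rm(ii)} If $\theta,y_0>0$ and $y\geq(1+\theta)y_0$, then $h(y)\leq C_\theta\,\tau(y_0)/\sigma$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{kendall}
\int_{y'}^y\PP(\zeta_v=t)\,dv\leq\frac yt\,\PP(S_t\geq y').
\end{equation}
Only step sequences $\xi_1,\ldots,\xi_t$ with sum $s\geq y'$ contribute to the left side. Fix one and extend its partial sums to $u\in\mathbb Z$ by $S_{u+t}=S_u+s$. Put $l_u=\max_{v\leq u}S_v-\max_{v<u}S_v\geq0$, so that $l_1+\dots+l_t=s$. For the cyclic shift of the sequence that ends with $\xi_u$, the levels first reached at time $t$ form the interval $(s-l_u,s]$. Its intersection with $[y',y]$ has length at most $l_uy/s$. This is clear if $s\leq y$, and otherwise it follows from $y-s+l_u\leq l_uy/s$. So the $t$ shifts contribute at most $y$ in total. They are equally likely, which proves \eqref{kendall}. Multiplying by $d_t=2tc_t$ and summing over $t$ gives (i).

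For (ii), take $y'=(1+\theta/2)y_0$. By \eqref{kendall}, $h(y)\leq C_\theta\sum_tt^{-1}\PP(S_t\geq y')$. Choose an integer $K\geq2$, depending only on $\theta$, with $(1-1/K)y'\geq y_0$. Split the first $t$ steps into $K$ segments of lengths $\lfloor t/K\rfloor$ or $\lceil t/K\rceil$. If $S_t\geq y'$, then one segment has a finite sum at most $S_t/K$, and the other steps add up to at least $y_0$. Hence
\[
\PP(S_t\geq y')\leq K\sum_{u\in\{\lfloor t/K\rfloor,\lceil t/K\rceil\}}(1-\eta)^u\,\PP(S_{t-u}\geq y_0).
\]
Terms with $u=t$ vanish. For the others, $t\leq K(u+1)$ and $(u+1)(1-\eta)^{2u}\leq1/\eta$ give
\[
t^{-1}(1-\eta)^u\leq\sqrt K\,t^{-3/2}/\sigma\leq4\sqrt K\,c_{t-u}/\sigma .
\]
Each value of $t-u$ comes from at most four pairs $(t,u)$, and (ii) follows.
\end{proof}

Without a gap between the two levels, we lose a logarithmic factor.

\begin{lemma}\label{nogap}
For every $y>0$ and every integer $K\geq1$,
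\[
g(y)\leq C\big(K^2\tau(y)+2^{-K}\big),\qquad h(y)\leq C\sqrt K\,g(y)/\sigma+2^{-K}.
\]
\end{lemma}

\begin{proof}
The event $\zeta_y\leq K$ contributes at most $2K\tau(y)$ to $g(y)$. For $u=1,2,4,\ldots$ let $\mathcal E_u$ be the event $Ku<\zeta_y\leq2Ku$, and let $w\in[0,\infty]$ be a median of $-\min_{0\leq v\leq u}S_v$. With probability at least $1-2^{-K}$, one of the first $K$ disjoint segments of length $u$ has an initial part with sum at most $-w$. If $w=\infty$, this excludes $\mathcal E_u$.

Suppose $w<\infty$. Given that the $i$th segment has such an initial part, delete the shortest one. The remaining steps have the original law, and on $\mathcal E_u$ their partial sums reach $y+w$ by time $2Ku$. So $\PP(\mathcal E_u)\leq2^{-K}+K\PP(\zeta_{y+w}\leq2Ku)$. After reaching $y+w$, a walk stays at or above $y$ for $u$ steps with probability at least $\frac12$. In both cases, therefore,
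\[
d_{Ku}\PP(\mathcal E_u)\leq(Ku)^{-1/2}2^{-K}+2K^2(Ku)^{-3/2}\sum_{t\leq3Ku}\PP(S_t\geq y).
\]
Sum over $u$ and use $\sum_{u:\,3Ku\geq t}(Ku)^{-3/2}\leq Cc_t$ to obtain the first inequality. The second follows from $h(y)\leq g(y)/d_t+(1-\eta)^t$ with $t=\lceil K/\eta\rceil$.
\end{proof}

Let $V_t(y)$ be the largest number of disjoint segments of $\xi_1,\ldots,\xi_t$ that each have sum at least $y$, and set
\[
\lambda(y)=\sup_{t\geq1}\EE V_t(y)/t .
\]
The count $V$ is superadditive under concatenation of step sequences, and $\lambda$ is nonincreasing.

\begin{lemma}\label{rate}
Let $K\geq2$ be an integer and $y'=(1-1/K)y$. If $\bar h(y')\leq1/(4K)$, then
\[
\lambda(y)\leq4K\sigma^2h(y'),\qquad g(y)\leq8K\sigma h(y').
\]
\end{lemma}

\begin{proof}
Let $p$ be the probability that a segment with sum at least $y$ occurs before the first infinite step. Put $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $S$ is finite and at most $S_{t_i}-y/K$. Then $\PP(t_i<\infty)=h^-(y/K)^i$. Since $h^-(y/K)^K\leq h^-(y)\leq\frac12$, these probabilities add up to at most $2K$. If $S_v-S_u\geq y$ with $u<v$ and $t_i\leq u<t_{i+1}$, then $S_v-S_{t_i}\geq y'$. Hence $p\leq2Kh(y')\leq\frac12$.

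A largest family of disjoint segments is obtained by always choosing the segment that ends first. So the number of segments before the first infinite step is geometric, with mean $p/(1-p)\leq2p$. Restarting after each infinite step gives $\EE V_t(y)\leq2p(1+\eta t)$. By superadditivity, $\EE V_t(y)/t\leq\EE V_{rt}(y)/(rt)$ for all $r\geq1$, so $\lambda(y)\leq2p\eta$. Finally,
\[
\PP(\zeta_y\leq t)\leq\min\{\lambda(y)t,h(y')\}\leq8Kh(y')\big(1-(1-\eta)^t\big),
\]
and $\sum_tc_t(1-(1-\eta)^t)=\sigma$.
\end{proof}

\subsection{The tail of the symbol}
To control the product $T_{12}T_{21}$ we need to know how the tail of $b$ is distributed. We show that it lies below a small combination of shifts of $1/(1-b)$.

\begin{lemma}\label{potential}
Let $K\geq2$ be an integer and $y'=(1-1/K)y$. There is a symbol $\gamma$ with nonnegative coefficients such that $\gamma(1)\leq K^2\lambda(y')$ and
\[
b_j\leq\Big(\frac{\gamma}{1-b}\Big)_j\qquad\text{for all }j\geq y .
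\]
\end{lemma}

\begin{proof}
Write $V_r=V_r(y')$ and $p_r(z)=\sum_{j\in\mathbb Z}\EE[V_r;S_r=j]\,z^j$. We first show that
\begin{equation}\label{delete}
(a^t)_j\leq K\,(p_ra^{t-r})_j\qquad\text{if }j\geq y\text{ and }0\leq t-r\leq t/K .
\end{equation}
Suppose $S_t=j$ and consider the first $K$ disjoint segments of length $t-r$. If one of them has sum at most $y/K$, delete it; the remaining steps have sum at least $y'$. Otherwise delete the first; the next $K-1$ together have sum at least $y'$. In both cases the remaining $r$ steps have $V_r\geq1$. A union bound over the deleted segment gives \eqref{delete}.

Let $\mathcal G$ be the union of the $K$ chains $\{i,2i,4i,\ldots\}$ with $i<2K$ odd. Along each chain define
\[
\gamma_i=\frac{p_i}i,\qquad \gamma_{2r}=\frac{p_{2r}}{2r}-a^r\,\frac{p_r}r .
\]
Let $V_r'$ be the count for $\xi_{r+1},\ldots,\xi_{2r}$. The $j$th coefficient of $2r\gamma_{2r}$ is $\EE[V_{2r}-V_r-V_r';S_{2r}=j]$, and $V_{2r}-V_r-V_r'\geq0$. So $\gamma_{2r}$ has nonnegative coefficients and $\gamma_{2r}(1)\leq\EE V_{2r}/(2r)-\EE V_r/r$. Telescoping along each chain gives $\sum_{r\in\mathcal G}\gamma_r(1)\leq K\lambda(y')$. Moreover, $p_r/r=\sum\gamma_{r'}a^{r-r'}$, where $r'\leq r$ runs through the chain of $r$.

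For every $t\geq1$ there is $r\in\mathcal G$ with $0\leq t-r\leq t/K$. Indeed, take $r=t$ if $t<2K$, and $r=2^l\lfloor t/2^l\rfloor$ if $K2^l\leq t<2K2^l$. Thus \eqref{delete} and $tc_t=d_t/2$ yield, for $j\geq y$,
\[
c_t(a^t)_j\leq\frac K2\sum_{r\in\mathcal G,\ r\leq t}d_{t-r+1}(\gamma_ra^{t-r})_j .
\]
Summing over $t$ and using \eqref{coef} proves the lemma with $\gamma=\frac K2\sum_{r\in\mathcal G}\gamma_r$.
\end{proof}

\begin{lemma}\label{spread}
The vectors $f_t=L(b)_{21}\,e^{-t\R_{11}}\one$, $t\geq0$, satisfy
\[
\|f_t\|\leq e^{-\sigma t},\qquad \int_0^\infty\|\R^{-1}f_t\|\,dt\leq C/\sigma .
\]
\end{lemma}

\begin{proof}
Let $Z_t$ be the continuous-time walk that starts at $0$ and jumps by $j$ at rate $b_j$. Its transition matrix is $e^{\sigma t}e^{-t\R}$, and
\[
(e^{-t\R_{11}}\one)_i=e^{-\sigma t}\,\PP\big(i+\max_{v\leq t}Z_v\leq k\big).
\]
So $\|f_t\|\leq e^{-\sigma t}$, and $e^{\sigma t}f_t$ is nonincreasing in $t$. Put $w=\one-e^{-t\R_{11}}\one$ on block $1$. Then $tf_t\leq\int_0^tf_v\,dv=L(b)_{21}\R_{11}^{-1}w$, and \eqref{block} gives
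\begin{equation}\label{tf}
t\,\R^{-1}f_t\leq\R^{-1}w,\qquad w_i\leq\sigma t+\pi_t(k+1-i),
\end{equation}
where $\pi_t(y)=e^{-\sigma t}\PP(\max_{v\leq t}Z_v\geq y)$ for integers $y\geq1$. We set $\pi_t(y)=0$ for $y\leq0$.

Let $J_t$ be independent of the steps, start at $0$, and jump by $u$ at rate $c_u$. Then $S_{J_t}$ is a copy of $Z_t$ sent to $-\infty$ at rate $\sigma$. Also
\[
\PP(J_t\geq r)\leq\frac{\EE\min\{J_t,r\}}r\leq\frac tr\sum_uc_u\min\{u,r\}=\frac tr\sum_{u=1}^rd_u\leq Ctd_r .
\]
Hence $\pi_t(y)\leq\PP(\zeta_y\leq J_t)\leq Ctg(y)\leq Ct\tau(y/2)$, by Lemma \ref{cycle}(i).

Fix $s\in(0,1)$. If the set $\{y:\pi_t(y)>s\}$ is not empty, it has the form $\{1,\ldots,y_s\}$, and $\tau(y_s/2)\geq s/(Ct)$. Call a jump of $Z$ large if it is at least $y_s/2$. The number of large jumps up to time $v$ is Poisson with mean $v\tau(y_s/2)$, so it takes each value with probability at most $C\sqrt{t/(vs)}$. Condition on the other jumps and on the sequence of sizes of the large ones. Then at most two values of this number place $Z_v$ in a given set of $y_s$ consecutive integers. Integrating over $s$, we obtain
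\[
\EE\,\pi_t(k+1-i-Z_v)\leq C\sqrt{t/v}\qquad\text{for all }i\in\mathbb Z .
\]
Since $\R^{-1}=\int_0^\infty e^{-v\R}dv$, inequality \eqref{tf} now gives $\|\R^{-1}f_t\|\leq1+C(\sigma t)^{-1/2}$. Apply this at $t/2$, use $f_t\leq e^{-\sigma t/2}f_{t/2}$, and integrate.
\end{proof}

\section{Estimating the correction part}
From now on \eqref{H1} and \eqref{H2} hold, $k\geq n$, and
\[
x=k-n+1
\]
is the distance from the index $n$ to block $2$. The blocks of $E_B$ are denoted by $E_{ij}$.

\subsection{Size of the correction}
We expand the entries of $P^t$ and $L(a)^t$ as sums over paths, and call the indices $\leq n$ the \emph{boundary}. Let $P^0$ be $P$ with its first $n$ rows and columns set to zero, and put
\[
B^0=\sum_tc_t(P^0)^t,\qquad F=B-B^0,\qquad F'=T(b)-B^0 .
\]
The matrices $P$ and $L(a)$ agree away from the boundary. Hence $F\geq0$ collects the paths of $P$ that visit the boundary, $F'\geq0$ collects those of $L(a)$, and $E_B=F-F'$. We shall often cut a path at its first visit to a set. Since $c_t$ and $d_t$ decrease, ignoring the time spent before the cut gives an upper bound.

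Let $U_t$ be the Markov chain with transition matrix $P$, sent to $-\infty$ with the missing probability. Since $P_{ij}=a_{j-i}$ for all $j>n$, we can construct it as follows. If $U_t+\xi_{t+1}>n$, this is $U_{t+1}$. Otherwise $U_{t+1}\leq n$ is chosen using independent randomness. In this construction,
\begin{equation}\label{coupling}
U_v\leq n,\quad U_{v+1},\ldots,U_t>n,\quad U_t>k\quad\Longrightarrow\quad\xi_{v+1}+\dots+\xi_t\geq x .
\end{equation}

\begin{theorem}\label{size}
We have $\|F_{12}\|,\|F'_{12}\|\leq g(x)$ and $\|E_B-E_B^{(k)}\|\leq2\bar g(x)$. If $x>m$, then
\[
\|E_B-E_B^{(k)}\|\leq\frac{4x}{x-m}\,\epsilon .
\]
In particular, $\|E_B-E_B^{(k)}\|\leq8\epsilon$ for $k\geq3N$.
\end{theorem}

\begin{proof}
Cut each path at its first visit to the boundary. For $i>k$ this shows that $(F\one)_i$ and $(F'\one)_i$ are at most $g^-(i-n)\leq g^-(x)$. For $v\geq0$ supported in block $2$ it shows that
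\begin{equation}\label{cut}
\|F_{12}v\|\leq\max_{1\leq l\leq n}(Bv)_l,\qquad \|F'_{12}v\|\leq\sup_{l\leq n}\sum_{j>k}b_{j-l}v_j .
\end{equation}
Thus $\|F'_{12}\|\leq\tau(x)\leq g(x)$. If $U_0\leq n$ and $U_t>k$, then by \eqref{coupling} some final segment of $\xi_1,\ldots,\xi_t$ has sum at least $x$. By reversing the order of the steps, we see that this has probability $\PP(\zeta_x\leq t)$. Hence $\|F_{12}\|\leq g(x)$, and $\|E_B-E_B^{(k)}\|\leq2\bar g(x)$ follows. To finish, let $y'\downarrow m$ in Lemma \ref{cycle}(i).
\end{proof}

\subsection{The linearized equation}
Put $Y=I-B_{11}$. Then $e^{-tY}\geq0$ and $\|e^{-tY}\|\leq e^{-\mu t}$. The equation $YD+DY=M$ has the solution
\[
\Phi(M)=\int_0^\infty e^{-tY}Me^{-tY}dt,\qquad \|\Phi(M)\|\leq\frac{\|M\|}{2\mu}.
\]
The error of \eqref{finite} will involve $\Phi(E_{12}B_{21})$, for which this norm bound is too weak.

\begin{lemma}\label{linear}
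Let $\Omega=\|\Phi(E_{12}B_{21})\|$ and $\chi=1/\sigma+h^-(x)/\mu$.
\begin{itemize}
\item[\rm(i)] We have $\Omega\leq2g(x)\chi$.
\item[\rm(ii)] If $h^-(x)\leq\frac12$, $K\geq2$ is an integer and $x'=(1-1/K)x$, then $\Omega\leq CK^2\lambda(x')\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v_t=B_{21}e^{-tY}\one$. Since $|E_{12}|\leq F_{12}+F'_{12}$,
\begin{equation}\label{two}
\Omega\leq\Big\|\int_0^\infty e^{-tY}F_{12}v_t\,dt\Big\|+\Big\|\int_0^\infty e^{-tY}F'_{12}v_t\,dt\Big\| .
\end{equation}
Let $R^0=I-B^0$ and $Y^0=I-B^0_{11}$. Duhamel's formula
\[
e^{-tY}=e^{-tY^0}+\int_0^te^{-sY^0}F_{11}e^{-(t-s)Y}ds
\]
and the inequality $B^0\leq T(b)$ give
\begin{equation}\label{vt}
v_t\leq f_t+\phi,\qquad \phi=B^0_{21}(Y^0)^{-1}F_{11}\one+F_{21}\one .
\end{equation}
By \eqref{block}, $(R^0)^{-1}\phi\leq(R^0)^{-1}F\one$. Let $p_i=\sum_{l\leq n}P_{il}$ for $i>n$. On the indices $>n$ we have $F\one\leq\sum_rd_r(P^0)^{r-1}p=(R^0)^{-1}p$. Moreover, $(R^0)^{-2}p=(I-P^0)^{-1}p$ lists the probabilities of reaching $\{1,\ldots,n\}$. Therefore
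\begin{equation}\label{phi}
\phi_i\leq((R^0)^{-1}\phi)_i\leq h^-(x)\qquad\text{for }i>k .
\end{equation}
So $\|v_t\|\leq e^{-\sigma t}+h^-(x)$, and (i) follows from \eqref{two} and Theorem \ref{size}.

\smallskip
For (ii), we begin with the second term of \eqref{two}. Let $\psi=\R^{-1}\phi=\sum_ud_{u+1}L(a)^u\phi$. Cutting at the first visit to block $2$ gives $\|\psi\|=\sup_{i>k}\psi_i$. For $i>k$, the paths that avoid the boundary contribute at most $h^-(x)$ to $\psi_i$, by \eqref{phi}. The other paths contribute at most $h^-(x)\|\psi\|$. Hence $\|\psi\|\leq2h^-(x)$. Take $\gamma$ from Lemma \ref{potential} with $y=x$. By \eqref{cut} and \eqref{vt},
\[
\|F'_{12}v_t\|\leq\|L(\gamma)\R^{-1}v_t\|\leq K^2\lambda(x')\big(\|\R^{-1}f_t\|+2h^-(x)\big).
\]
By Lemma \ref{spread}, the second term of \eqref{two} is at most $CK^2\lambda(x')\chi$.

\smallskip
We turn to the first term. Say that the chain \emph{crosses} at time $r$ if $U_r>k$ and, for some $v<r$, we have $U_v\leq n$ and $U_{v+1},\ldots,U_{r-1}\leq k$. Let $(\Gamma_r)_{ij}$ be the probability, starting from $i$, that the chain crosses at time $r$ and $U_r=j$. A crossing remains one when steps are added at the beginning of the path. By \eqref{coupling}, different crossings give disjoint segments with sum at least $x$. Hence
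\begin{equation}\label{Gamma}
P^u\Gamma_r\leq\Gamma_{u+r},\qquad \sum_{r\leq t}\Gamma_r\one\leq\lambda(x)\,t\,\one .
\end{equation}

Put $R=I-B$ and write $e^{-s\sqrt{1-z}}=\sum_{u\geq0}q_s(u)z^u$. Then $q_s(u)\geq0$, the convolution of $q_s$ and $q_t$ is $q_{s+t}$, and $e^{-sR}=\sum_uq_s(u)P^u$. By \eqref{divided},
\[
c_{r+u}=\int_0^\infty q_s(r-1)q_s(u)\,ds\qquad(r\geq1,\ u\geq0).
\]
Let $\Gamma(s)=\sum_{r\geq1}q_s(r-1)\Gamma_r$, so that $e^{-tR}\Gamma(s)\leq\Gamma(t+s)$ by \eqref{Gamma}. A path that visits the boundary and ends in block $2$ contains a crossing. Thus, in the columns $>k$,
\[
F\leq\sum_{r\geq1,\,u\geq0}c_{r+u}\Gamma_rP^u=\int_0^\infty\Gamma(s)e^{-sR}ds .
\]
Since $e^{-tY}\leq(e^{-tR})_{11}$, the substitution $w=t+s$ gives
\[
\int_0^\infty e^{-tY}F_{12}v_t\,dt\leq\int_0^\infty\Gamma(w)\int_0^we^{-(w-t)R}v_t\,dt\,dw .
\]
The derivative of $e^{-(w-t)R}(e^{-tY}\one)$ with respect to $t$ is $-e^{-(w-t)R}v_t$. So the inner integral is at most $e^{-wR}\one$, and the right side is at most $\sum_{r,u}c_{r+u}\Gamma_rP^u\one$.

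For $j>k$, separating the paths that reach the boundary gives
\[
\sum_{u\geq0}c_{r+u}(P^u\one)_j\leq\chi_r:=\sum_{u\geq0}c_{r+u}\big((1-\eta)^u+h^-(x)(1-\delta)^u\big).
\]
The sequence $\chi_r$ decreases, and $\sum_{r\geq1}\chi_r=\chi$ by \eqref{coef}. Summation by parts and \eqref{Gamma} give $\sum_r\chi_r\Gamma_r\one\leq\lambda(x)\chi\one$. Since $\lambda(x)\leq\lambda(x')$, this proves (ii).
\end{proof}

\section{Error of the finite dimensional matrix equation}
When $I-Q$ is a nonsingular $M$-matrix, it has exactly one $M$-matrix square root, namely its principal square root \cite[Theorem 6.18]{Hig}. The solution of \eqref{finite} used in \cite{CKM} is then given by $T_{11}+G=\sum_tc_tQ^t$.

\begin{lemma}\label{contraction}
Let $\omega=2\bar g(x)+2\bar g(x)^2/\mu+\Omega$. If $\omega\leq\mu/4$, then $I-Q$ is a nonsingular $M$-matrix and $\|E_G-E_B\|\leq3\omega$.
\end{lemma}

\begin{proof}
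The leading block of $(I-B)^2=I-P$ gives $I-Q=Y^2+\Delta$, where
\[
\Delta=B_{12}B_{21}-T_{12}T_{21}=B_{12}E_{21}-E_{12}E_{21}+E_{12}B_{21}.
\]
Since $B_{12}\one\leq Y\one$, we have $\|\Phi(B_{12}E_{21})\|\leq\|E_{21}\|\,\|Y^{-1}B_{12}\one\|\leq\|E_{21}\|$. By Theorem \ref{size}, $\|\Phi(\Delta)\|\leq\omega$.

The equation $(Y-D)^2=I-Q$ is equivalent to $D=\Phi(D^2-\Delta)$. On the ball $\|D\|\leq2\omega$ the right side has norm at most $2\omega^2/\mu+\omega\leq2\omega$, and Lipschitz constant at most $2\omega/\mu\leq\frac12$. So there is a solution $D$ in this ball.

As $\|B_{11}+D\|\leq1-\mu/2$, the eigenvalues of $Y-D$ have positive real parts. Thus $I-Q$ has no eigenvalue in $(-\infty,0]$, and $Y-D$ is its principal square root. Since $Q\geq0$, the Perron--Frobenius theorem gives $\rho(Q)<1$. Finally, $G=E_{11}+D$, so $\|E_G-E_B\|\leq2\omega+2\bar g(x)\leq3\omega$.
\end{proof}

\begin{theorem}\label{upper}
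For every $\kappa>1$ there is a constant $C_\kappa$ with the following property. Assume \eqref{H1} and \eqref{H2}, let $k\geq\kappa N$, and put
\[
\beta=\begin{cases}\epsilon^{\alpha(\kappa)}&\text{if }1/(\kappa-1)\text{ is not an integer},\\
\epsilon^{\alpha(\kappa)}\log^{3/2}(1/\epsilon)&\text{otherwise}.\end{cases}
\]
If $\sqrt\delta\geq C_\kappa\beta$, then $I-Q$ is a nonsingular $M$-matrix and
\[
\|E_G-E_B\|\leq C_\kappa\beta .
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on $\kappa$. Let $\ell$ be as in \eqref{alpha}, and note that $x>(\kappa-1)m$.

Put $\beta_1=\sigma(\epsilon/\sigma)^{1/(\ell+1)}$ and $\theta=(\ell+1)(\kappa-1)-1>0$. Choose an integer $K\geq2$ with $(1-1/K)^2(1+\theta)\geq1+\theta/2$, and set $x'=(1-1/K)x$ and $x''=(1-1/K)x'$. Then $(\ell+1)x''>(1+\theta/2)m$. By \eqref{supermult} and Lemma \ref{cycle}(ii), $\bar h(x'')^{\ell+1}\leq C\epsilon/\sigma$, so
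\[
\bar h(x)\leq\bar h(x'')\leq C\beta_1/\sigma\leq C\beta_1/\mu .
\]
If $\beta_1/\mu$ is below a small constant, Lemma \ref{rate} applies with $y=x'$. It gives $\lambda(x')\leq C\sigma\beta_1$ and $\bar g(x)\leq C\beta_1$. Lemma \ref{linear}(ii) then yields
\begin{equation}\label{first}
\omega\leq C(\beta_1+\beta_1^2/\mu).
\end{equation}
Since $\beta_1\leq\epsilon^{1/(\ell+1)}$, Lemma \ref{contraction} proves the theorem when $1/(\kappa-1)$ is not an integer.

Now let $1/(\kappa-1)=\ell$. Then $\ell x>m$, and \eqref{supermult} gives $\bar\tau(x)\leq2\epsilon^{1/\ell}$. Put $\Lambda=\lceil\log_2(1/\epsilon)\rceil$ and $\beta_2=\Lambda^3\epsilon^{1/\ell}/\sigma$. Lemma \ref{nogap}, with $\Lambda$ in place of $K$, gives $\bar g(x)\leq C\Lambda^2\epsilon^{1/\ell}\leq C\sigma\beta_2$ and $\bar h(x)\leq C\beta_2$. By Lemma \ref{linear}(i),
\begin{equation}\label{second}
\omega\leq C(\beta_2+\beta_2^2/\mu).
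\end{equation}
The product $\beta_1^{\ell+1}\beta_2^{\ell}=\Lambda^{3\ell}\epsilon^2$ does not depend on $\sigma$. Hence
\[
\min\{\beta_1,\beta_2\}\leq\Lambda^{3/2}\epsilon^{2/(2\ell+1)}\leq C\beta .
\]
Use \eqref{first} if $\beta_1\leq\beta_2$ and \eqref{second} otherwise, and apply Lemma \ref{contraction}.
\end{proof}

The series $B=\sum_tc_tP^t$ and $b=\sum_tc_ta^t$ also converge when $\|P\|=1$, and $(I-B)^2=I-P$ still holds. The following variant includes this case.

\begin{corollary}\label{scaling}
Let $P=T(a)+E_P\geq0$ satisfy $\|P\|\leq1$ and \eqref{H2}. Let $\kappa>2$, $k\geq\kappa N$, and suppose that $s=C_\kappa\epsilon<1$. Then equation \eqref{finite} for $\tilde P=(1-s^2)P$ is solvable, and the resulting symbol $\tilde b$ and solution $\tilde G$ satisfy
\[
\|T(\tilde b)+E_{\tilde G}-B\|\leq2C_\kappa\epsilon .
\]
\end{corollary}

\begin{proof}
Scaling does not increase the coefficients of $b$, so Theorem \ref{upper} applies to $\tilde P$. It changes $B$ by at most $\sum_tc_t(1-(1-s^2)^t)=s$ in norm.
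\end{proof}

\section{Examples and lower bounds}
We now show that the exponent in Theorem \ref{upper} cannot be improved for any $\kappa$. In the first two examples $m=n=N$ and $k=\lceil\kappa N\rceil$, the integer $\ell$ is as in \eqref{alpha}, and $e_i$ is the $i$th coordinate vector. Recall that $n+x=k+1$.

\begin{example}\label{ex1}
Suppose that $1/(\kappa-1)$ is not an integer and $\nu=\epsilon^{1/(\ell+1)}\leq\frac14$. Since $\ell(\kappa-1)<1$, we can take $N$ so large that $\ell x\leq N$. Let
\[
a(z)=\nu z^x,\qquad E_P=\tfrac12e_ne_n^T .
\]
\end{example}

Here $b=\sum_tc_t\nu^tz^{tx}$, so $\sum_{|j|>m}b_j\leq\nu^{\ell+1}=\epsilon$. Also $\delta\geq\frac14$ and $T_{21}=0$, so $\|Q\|<1$. A path from $n$ to $k+1$ stays at $n$ until its last step. Hence
\begin{equation}\label{low1}
\|E_G-E_B\|\geq(E_B)_{n,k+1}=\nu\sum_{t\geq2}c_t2^{1-t}\geq\frac{\epsilon^{\alpha(\kappa)}}{16}.
\end{equation}
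This bound holds for every approximation supported in the leading $k\times k$ block. In the next example the discarded part of $E_B$ is much smaller than the error, which is created by the finite equation.

\begin{example}\label{ex2}
Let $\kappa=1+1/\ell$, $\nu=\epsilon^{1/\ell}/4$ and $s=(10\nu)^{1/(2\ell+1)}$, with $\epsilon$ so small that $s\leq\frac1{10}$. For a large integer $x\geq\max\{\ell,3\}$ take $N=\ell(x-1)$, so that $k=N+x-1$. Let
\[
a(z)=(1-s^2)z^{-1}+\nu z^x,\qquad E_P=(1-s^2)\,e_n(e_n-e_{n-1})^T .
\]
\end{example}

The chain moves one place to the left, except for rare long steps to the right. At $n$ it waits instead of moving left. Note that $\nu=s^{2\ell+1}/10\leq s^3/10$ and $\delta=s^2-\nu\geq0.99s^2$.

We first verify \eqref{H2}. Expanding $b(1)=1-\sqrt{s^2-\nu}$ in powers of $\nu$ shows that the paths with exactly $i\geq1$ long steps contribute $c_i\nu^is^{1-2i}$ to $b(1)$. Paths with fewer than $\ell$ long steps have displacement at most $(\ell-1)x\leq m$. Paths with exactly $\ell$ long steps and displacement greater than $m$ have length at most $2\ell-1$, so they contribute at most $2^{2\ell-1}\nu^\ell$. Paths with more than $\ell$ long steps contribute at most $\nu^{\ell+1}s^{-2\ell-1}=\nu^\ell/10$. Finally, $\sum_{j<-m}b_j\leq a(1)^m\leq\nu^\ell/10$ for large $x$. The total is at most $(4\nu)^\ell=\epsilon$.

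The same expansion gives
\[
\|T_{12}\|\leq s-\sqrt{s^2-\nu}\leq\frac\nu s,\qquad (T_{12}\one)_n=\tau(x)\leq\frac\nu2+\frac{\nu^2}{2s^3}\leq0.55\nu .
\]
In particular, $\|Q\|\leq1-s^2+2\nu/s\leq1-0.8s^2<1$.

We compare the $n$th row sums of $B$ and $T(b)+E_G$. A path of $P$ that starts at $n$ never goes below $n$, so $(P^t\one)_n=a(1)^t$ and
\[
(B\one)_n=1-\sqrt{s^2-\nu}\geq1-s+0.5\,\nu/s .
\]
Row $n$ of $Q$ is $(1-s^2)e_n^T$ plus a nonnegative row with sum at most $0.55\nu$. By induction on $t$,
\[
(Q^t\one)_n\leq(1-s^2)^t+0.55\nu\sum_{r+u=t-1}(1-s^2)^r(1-0.8s^2)^u .
\]
Using \eqref{divided} and $s\leq\frac1{10}$, we get
\begin{align*}
((T(b)+E_G)\one)_n&=\sum_tc_t(Q^t\one)_n+(T_{12}\one)_n\\
&\leq1-s+\frac{0.55\nu}{(1+\sqrt{0.8})s}+0.55\nu\leq1-s+0.36\,\nu/s .
\end{align*}
Therefore
\begin{equation}\label{low2}
\|E_G-E_B\|\geq\frac\nu{8s}=\frac{s^{2\ell}}{80}\geq\frac{\epsilon^{\alpha(\kappa)}}{80}.
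\end{equation}

We also bound the discarded part. To reach $x$, the walk must begin with a long step or make a second long step. Hence, by \eqref{coef},
\[
g(x)\leq\nu+\nu^2\sum_{t\geq2}(t-1)d_t(1-s^2)^{t-2}=\nu+\frac{\nu^2}{2s^3}\leq1.05\nu ,
\]
while $g^-(x)\leq a(1)^x\leq\nu$ for large $x$. By Theorem \ref{size},
\begin{equation}\label{discard}
\|E_B-E_B^{(k)}\|\leq2.1\nu .
\end{equation}
For $\kappa=2$, this means that $E_B$ is within $\epsilon$ of its leading $k\times k$ block, and yet the finite equation has error at least $\epsilon^{2/3}/80$.

\begin{theorem}\label{lower}
Let $\kappa>1$. For every sufficiently small $\epsilon$ there are $P$ and $m=n=N$ such that, with $k=\lceil\kappa N\rceil$, all hypotheses of Theorem \ref{upper} hold, $\|Q\|<1$, and
\[
\|E_G-E_B\|\geq\epsilon^{\alpha(\kappa)}/80 .
\]
If $1/(\kappa-1)$ is an integer, these matrices can be chosen so that $\delta\to0$ as $\epsilon\to0$ and
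\[
\|E_G-E_B\|\geq\frac1{20\sqrt\delta}\,\|E_B-E_B^{(k)}\| .
\]
\end{theorem}

\begin{proof}
In Example \ref{ex1} we have $\sqrt\delta\geq\frac12$. In Example \ref{ex2} we have $\sqrt\delta\geq0.99s\geq0.99\,\epsilon^{\alpha(\kappa)/2}$. So $\sqrt\delta\geq C_\kappa\beta$ for small $\epsilon$. The bounds follow from \eqref{low1}, \eqref{low2} and \eqref{discard}.
\end{proof}

The last example concerns the solvability of \eqref{finite}.

\begin{example}\label{ex3}
Let $0<\delta<1$ and $a(z)=(1-\delta)(z+z^{-1})/2$. Let $P$ be $T(a)$ with its first row replaced by $(1-\delta)e_1^T$, so that $n=2$.
\end{example}

\begin{theorem}\label{nosol}
In Example \ref{ex3}, condition \eqref{H2} holds with $m=\lceil1/\epsilon\rceil$. Moreover:
\begin{itemize}
\item[\rm(i)] if $k\geq2$ and $\sqrt\delta\leq1/(80k)$, then equation \eqref{finite} has no real solution;
\item[\rm(ii)] if $\delta\leq1/200$, then $\|Q\|>1$ for every $k\geq3$.
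\end{itemize}
\end{theorem}

\begin{proof}
Let $b^*$ be the symbol obtained for $\delta=0$. The Fourier series of $\sqrt{1-\cos\vartheta}$ gives
\[
b^*_j=\frac{2\sqrt2}{\pi(4j^2-1)}\geq\frac1{5j^2}\quad(j\neq0),\qquad \sum_{|j|>m}b^*_j\leq\frac1m .
\]
From $b=\sum_tc_ta^t$ we get $0<b_j\leq b_j^*$ and $\sum_j(b^*_j-b_j)=\sqrt\delta$. In particular, \eqref{H2} holds.

For (i), let $v_i=(k+1-i)/k$ for $1\leq i\leq k$, so that $P_{11}v=(1-\delta)v$. For $1\leq i\leq k<l\leq2k$ we have $b^*_{\pm(l-i)}\geq1/(20k^2)$. Hence
\[
(T_{21}v)_l\geq\frac1{40k}-\sqrt\delta\geq\frac1{80k},\qquad \sum_{l=k+1}^{2k}b_{l-i}\geq\frac1{20k}-\sqrt\delta\geq\frac3{80k}.
\]
So $T_{12}T_{21}v\geq3\delta\one$ and $Qv\geq(1+2\delta)v$. Since $Q$ has positive entries, $\rho(Q)>1$ is a simple eigenvalue. Thus $I-Q$ has a simple negative eigenvalue. A real square root of $I-Q$ would commute with $I-Q$, and so would act on the corresponding real eigenvector as a real scalar with negative square. This is impossible.

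For (ii), the sum of row $k-1$ of $Q$ is at least $1-\delta+b_2b_{-1}\geq1-\delta+(1-\delta)^3/128>1$.
\end{proof}

Taking $k=\lceil\kappa\lceil1/\epsilon\rceil\rceil$ and $\sqrt\delta=1/(80k)$ in (i), we see that for $\kappa>2$ the condition $\sqrt\delta\geq C_\kappa\epsilon$ in Theorem \ref{upper} is optimal up to the value of the constant. Part (ii) gives a fixed matrix for which the assumption $\|Q\|<1$ of \cite{CKM} fails for every $k\geq3$, while Theorem \ref{upper} applies for all large $k$.

\section{Conclusions}
For $M$-matrices that satisfy \eqref{H1} and \eqref{H2}, we have determined how the accuracy of the finite equation of \cite{CKM} depends on its size $k=\lceil\kappa N\rceil$. Every $\kappa>2$ gives an error $O(\epsilon)$, uniformly in the matrix, provided that $\sqrt\delta\geq C_\kappa\epsilon$ or that $P$ is first scaled. No $\kappa\leq2$ has this property, and the optimal exponent is then given by \eqref{alpha}.

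At the jump points $\kappa=1+1/\ell$, our upper and lower bounds differ by the factor $\log^{3/2}(1/\epsilon)$, and we do not know whether a logarithmic factor is needed. We have not optimized $C_\kappa$, and we have not studied the additional error caused by replacing $b$ with a computed approximation.

\end{document}
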